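# Convexification of robust stochastic dominance and its application to measures of risk

Claude

*Autonomous unpublished manuscript*

**Abstract** Under one atomless probability measure, second order stochastic dominance is the convexification of first order dominance. We ask whether this remains true when dominance is required under all measures in a set $\mathcal Q$. We answer the question for all convex, bounded, weakly* closed sets of densities in $\mathcal L_q$, $q>1$, on an atomless space. The robust second order feasible set is the closed convex hull of the robust first order one, for every benchmark, if and only if $\mathcal Q$ is the convex hull of finitely many mutually singular density ratio classes. These are also exactly the sets for which one Strassen kernel always serves all measures. For measures of risk the answer is different. If $\mathcal Q$ is finite dimensional, the real-valued convex measures of risk on $\mathcal L_p$ that depend only on the distributions under $\mathcal Q$ generate robust second order dominance over all probability measures in the affine hull of $\mathcal Q$. No singularity assumption is needed.

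**Keywords** Robust stochastic dominance · Convexification · Density ratio class · Strassen's theorem · Scenario-based measures of risk

**Mathematics Subject Classification** 90C15 · 60E15 · 46N10 · 91G70

## 1 Introduction

Let $\mathcal Q$ be a set of probability measures on $(\Omega,\mathcal F)$. Following Dentcheva and Ruszczyński [7], we say that $X$ *dominates* $Y$ *robustly in the second order*, and write $X\succeq^{\mathcal Q}_{(2)}Y$, if

$$\mathbb E_P[u(X)]\ge \mathbb E_P[u(Y)]\quad \forall\,P\in\mathcal Q \tag{1}$$

for all concave nondecreasing $u$ of at most linear growth. Requiring (1) for all bounded nondecreasing $u$ gives the robust first order relation $X\succeq^{\mathcal Q}_{(1)}Y$. A benchmark $Y\in\mathcal L_p$ thus defines two feasible sets,

$$\mathcal X_i(Y)=\{X\in\mathcal L_p: X\succeq^{\mathcal Q}_{(i)}Y\},\quad i=1,2.$$

The second set is convex, while the first usually is not. When $\mathcal Q$ consists of one atomless measure, three classical facts connect them. The first is the identity

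$$\mathcal X_2(Y)=\overline{\operatorname{conv}}\,\mathcal X_1(Y) \tag{2}$$

(see [6,17]). It says that the second order constraint is the tightest closed convex relaxation of the first order constraint. The second is Strassen's theorem [19]: a variable that dominates $Y$ in the second order can be randomized, without raising its conditional mean, into one that dominates $Y$ in the first order. The third is that law invariant convex measures of risk are consistent with second order dominance [3,5].

In this paper we ask for which sets $\mathcal Q$ these facts survive. Later work on robust dominance has concentrated on approximation and computation (see, e.g., [11,14]), and to our knowledge this question has not been considered.

We work in the setting of [7], on an atomless space. Theorem 1 shows that the first two facts stand or fall together. They hold exactly when $\mathcal Q$ is the convex hull of finitely many mutually singular density ratio classes. Among law invariant sets, only the dual sets of expectiles qualify. The third fact is more stable. For finite dimensional $\mathcal Q$ and real-valued functionals on $\mathcal L_p$, it always holds once $\mathcal Q$ is enlarged to all probability measures in its affine hull (Theorem 2), and the enlargement cannot be avoided (Theorem 3).

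Density ratio classes were introduced by DeRobertis and Hartigan [8] and characterized through Bayesian invariance properties by Wasserman [22]. Martingale couplings that depend measurably on a parameter are constructed in [12]. Our kernel must not depend on the measure at all, as in simultaneous transport [20]. Yang and Yang [23] show that an integral order admits order-preserving couplings exactly when its test functions are closed under minima. Lemma 4 below is in a similar spirit, but concerns the densities.

Measures of risk that depend only on the distributions under several measures were introduced by Wang and Ziegel [21]. For finitely many *mutually singular* atomless measures and bounded outcomes, they represent the coherent ones by Average Values at Risk, which implies consistency with robust dominance. Related consistency results concern combinations of single-measure functionals [15] and outcomes measurable with respect to an unambiguous $\sigma$-algebra [18]. Theorem 2 allows the measures to overlap arbitrarily.

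We use the following notation. The space $(\Omega,\mathcal F,P_0)$ is **atomless**, $\mathbb E$ is the expectation under $P_0$, and $\mathcal L_p=\mathcal L_p(\Omega,\mathcal F,P_0)$, where $p\in[1,\infty)$ and $1/p+1/q=1$. Measures are identified with their densities. The *support* of a density $k$ is the event $\{k>0\}$. Relations between random variables or events hold up to $P_0$-null sets. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $W_\pm=(\pm W)\vee 0$.

## 2 Robust dominance and density ratio classes

Throughout the paper, $\mathcal Q\subset\mathcal L_q$ is a nonempty, convex, weakly* closed set of probability densities, and $B=\sup_{k\in\mathcal Q}\|k\|_q$ is finite. Thus $\mathcal Q$ is weakly* compact.

The relation $X\succeq^{\mathcal Q}_{(2)}Y$ is equivalent to

$$\mathbb E_P[(\eta-X)_+]\le\mathbb E_P[(\eta-Y)_+]\quad\forall\,\eta\in\mathbb R,\ \forall\,P\in\mathcal Q,$$

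and $\mathcal X_2(Y)$ is closed and convex [7, Sect. 2]. It contains $\mathcal X_1(Y)$, so the inclusion $\supset$ in (2) always holds.

Define

$$\ell(W)=\min_{k\in\mathcal Q}\mathbb E[kW],\qquad \mathcal K=\{ck:c\ge0,\ k\in\mathcal Q\},\qquad \mathcal W=\{W\in\mathcal L_\infty:\ell(W)\ge0\}.$$

The functional $\ell$ is Lipschitz continuous on $\mathcal L_p$ with modulus $B$, and $\sigma(W)=-\ell(-W)$ is the support functional used in [7]. The convex cone $\mathcal K$ is weakly* closed, and

$$\mathcal K=\{k\in\mathcal L_q:\mathbb E[kW]\ge0\ \ \forall\,W\in\mathcal W\}. \tag{3}$$

This follows from the separation theorem, because any $W\in\mathcal L_p$ with $\ell(W)\ge0$ is the limit of $W_n+B\|W-W_n\|_p\in\mathcal W$, where $W_n$ are its truncations.

We shall use the following form of Lyapunov's theorem [9].

**Proposition 1** *Let $f_1,\dots,f_n\in\mathcal L_1$, and let $\mu_0,\dots,\mu_M$ be nonnegative measurable functions with sum $1$. Then there is a partition $A_0,\dots,A_M$ of $\Omega$ such that $\mathbb E[f_i\mathbb 1_{A_t}]=\mathbb E[f_i\mu_t]$ for all $i,t$. In particular, the set $\{(\mathbb E[f_i\mathbb 1_A])_{i\le n}:A\in\mathcal F\}$ is convex.*

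Two measures suffice to destroy (2).

**Example 1** Let $C_1,C_2,C_3$ be a partition into events of probability $1/3$. Let $\mathcal Q$ be the segment joining $P_0(\cdot\,|\,C_1\cup C_3)$ and $P_0(\cdot\,|\,C_2\cup C_3)$. On the three events, let $Y$ take the values $0,1,2$ and let $X$ take the values $\frac12,\frac32,\frac32$. Then $X\in\mathcal X_2(Y)$.

Every $Z\in\mathcal X_1(Y)$ satisfies $Z\ge0$ on $C_1$, $Z\ge1$ on $C_3$, and $P_0(Z\ge2\,|\,C_1)+P_0(Z\ge2\,|\,C_3)\ge1$. Hence

$$\tfrac12\mathbb E[Z\,|\,C_1]+\mathbb E[Z\,|\,C_3]\ge2.$$

At $X$ the left hand side equals $7/4$, so $X\notin\overline{\operatorname{conv}}\,\mathcal X_1(Y)$.

**Definition 1** For $h,g\in\mathcal L_q$ with $0\le h\le g$ and $h\ne0$, the set

$$\mathcal Q(h,g)=\{k/\mathbb E[k]:h\le k\le g\}$$

is called a *density ratio class*. Classes $\mathcal Q(h_i,g_i)$ are *mutually singular* if $g_ig_j=0$ for $i\neq j$.

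Every density ratio class satisfies our standing assumptions. The case $h=g$ gives a single measure.

**Definition 2** A Markov kernel $\kappa$ from $\Omega$ to $\mathbb R$ is a *common kernel* for $(X,Y)$ if $\int z\,\kappa(\omega,\mathrm dz)\le X(\omega)$ a.s. and, for every $P\in\mathcal Q$, the distribution $P\kappa=\int\kappa(\omega,\cdot)P(\mathrm d\omega)$ dominates in the first order the distribution of $Y$ under $P$.

**Theorem 1** *Under the standing assumptions, the following statements are equivalent:*

(i) *identity* (2) *holds for every $Y\in\mathcal L_p$;*

(ii) *identity* (2) *holds for every $Y$ with at most three values;*

(iii) *every pair $X,Y\in\mathcal L_p$ with $X\succeq^{\mathcal Q}_{(2)}Y$ has a common kernel;*

(iv) *$\mathcal Q$ is the convex hull of finitely many mutually singular density ratio classes.*

The proof occupies Sects. 3 and 4. We first record two consequences.

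**Corollary 1** *A finite dimensional set $\mathcal Q$ satisfies* (i) *if and only if it is the convex hull of finitely many mutually singular measures.*

*Proof* The span of $\mathcal Q(h,g)$ contains all functions $(g-h)\mathbb 1_A$. It is therefore infinite dimensional unless $h=g$. □

**Corollary 2** *Suppose $\sigma$ is law invariant under $P_0$. Then* (i) *holds if and only if $\mathcal Q=\mathcal Q(1,\Gamma)$ for a constant $\Gamma\ge1$.*

*Proof* Sufficiency follows from Theorem 1. Assume (iv), with classes $\mathcal Q(h_i,g_i)$. Then $\ell(\mathbb 1_A)>0$ exactly when $A$ meets every $\{h_i>0\}$ with positive probability. Such events exist with every positive probability, so by law invariance all nonnull events have this property. Hence there is only one class, and $h>0$. We obtain

$$\ell(\mathbb 1_A)=\frac{\mathbb E[h\mathbb 1_A]}{\mathbb E[h\mathbb 1_A+g\mathbb 1_{A^c}]},\qquad \sigma(\mathbb 1_A)=\frac{\mathbb E[g\mathbb 1_A]}{\mathbb E[g\mathbb 1_A+h\mathbb 1_{A^c}]}.$$

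As $P_0(A)\to0$, the denominators tend to $\mathbb E[g]$ and $\mathbb E[h]$. Both ratios depend only on $P_0(A)$, which forces $h$ and $g$ to be constant. □

The support functional of $\mathcal Q(1,\Gamma)$ is the expectile at level $\Gamma/(1+\Gamma)$ [4]. In particular, (i) fails for the set of densities bounded by $1/\alpha$, $0<\alpha<1$. For $p=2$ it also fails for every $\chi^2$-ball of positive radius around $P_0$.

## 3 Convexification: sufficiency

We need a refinement of the classical result in which every state moves away from the benchmark in a prescribed direction.

**Lemma 1** *Let $P$ be an atomless probability measure. Let $X,Y$ be $P$-integrable, integer-valued, and bounded above by an integer $M$, and suppose $X$ dominates $Y$ in the second order under $P$. Then there is a jointly measurable family $Z_s\le M$, $s\in[0,1]$, such that $\int_0^1Z_s\,\mathrm ds=X$, each $Z_s$ dominates $Y$ in the first order under $P$, and at every point of $\Omega$*

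$$Z_s\ge Y\ \text{ on }\{X\ge Y\},\qquad Z_s\le Y\ \text{ on }\{X<Y\}. \tag{4}$$

*Proof* Consider the laws of integer-valued triples $(\tilde X,\tilde Y,\tilde Z)$ with the following properties, where $\Pr$ and $\mathrm E$ refer to the law in question:

- $(\tilde X,\tilde Y)$ has the law of $(X,Y)$ under $P$;
- $\tilde Z\le M$, the sign conditions (4) hold, and $\mathrm E[\tilde Z\,|\,\tilde X,\tilde Y]=\tilde X$;
- $S(t):=\mathrm E[(t-\tilde Y)_+]-\mathrm E[(t-\tilde Z)_+]\ge0$ for all integers $t$.

The choice $\tilde Z=\tilde X$ is feasible. For $t<0$ we have $\mathrm E[|\tilde Z|\mathbb 1_{\{\tilde Z\le2t\}}]\le2\mathrm E[(t-\tilde Y)_+]$, so the variables $\tilde Z$ are uniformly integrable. The feasible laws thus form a weakly compact set, on which $\mathrm E[(1+\tilde Z^2)^{1/2}]$ is continuous. Choose a maximizer.

Since $S(t+1)-S(t)=\Pr(\tilde Y\le t)-\Pr(\tilde Z\le t)$, first order dominance means that $S$ is nondecreasing. Suppose $S(t_0+1)<S(t_0)$. As $S(t)\to0$ for $t\to-\infty$, there is a largest maximizer $t$ of $S$ among the integers not exceeding $t_0$. It satisfies

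$$S(t)>0,\qquad S(t-1)\le S(t),\qquad S(t+1)<S(t).$$

It follows that $t<M$ and $\Pr(\tilde Z=t)>\Pr(\tilde Y=t)$. Hence some point $(x,y,t)$ with $y\ne t$ has positive mass. Move a small mass $\varepsilon$ from this point to each of $(x,y,t-1)$ and $(x,y,t+1)$. The sign conditions persist, because $y\ne t$. Conditional means are unchanged, and $S$ changes only at $t$, where it decreases by $\varepsilon$. The new law is feasible and has a larger objective value, which is a contradiction.

On every event $\{X=x,Y=y\}$ of positive $P$-probability, choose a variable $\zeta$ that is conditionally uniform on $[0,1)$. Put $Z_s=F^{-1}_{x,y}((\zeta+s)\bmod1)$. Here $F^{-1}_{x,y}$ is the conditional quantile function of $\tilde Z$, defined at $0$ as any point of the conditional support. On the remaining events put $Z_s=X$. This family has the required properties. □

*Proof of Theorem 1,* (iv)⇒(i). Let $X\in\mathcal X_2(Y)$. For $\delta>0$ put $Y'=\delta\lceil Y/\delta\rceil$ and $X'=\delta\lceil X/\delta\rceil+\delta$. Then

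$$X'\ge X+\delta\succeq^{\mathcal Q}_{(2)}Y+\delta\ge Y'.$$

Moreover, $\mathcal X_1(Y')\subset\mathcal X_1(Y)$ and $|X'-X|\le2\delta$. After rescaling, we may therefore assume that $X$ and $Y$ are integer-valued.

Fix an integer $M>0$. The variables $X_M=X\wedge M$ and $Y_M=Y\wedge M$ satisfy $X_M\succeq^{\mathcal Q}_{(2)}Y_M$. For each class $\mathcal Q(h_i,g_i)$, apply Lemma 1 to this pair and to the measure in $\mathcal Q$ with density proportional to

$$k_i^*=h_i\mathbb 1_{\{X_M\ge Y_M\}}+g_i\mathbb 1_{\{X_M<Y_M\}}.$$

Let $Z_s$ be the resulting family on $\{g_i>0\}$, and let $Z_s=X_M$ outside these disjoint events.

By (4), the variable $\Delta=\mathbb 1_{\{Z_s>\eta\}}-\mathbb 1_{\{Y_M>\eta\}}$ is nonnegative on $\{X_M\ge Y_M\}$ and nonpositive elsewhere. Thus $\mathbb E[k\Delta]\ge\mathbb E[k_i^*\Delta]\ge0$ whenever $h_i\le k\le g_i$. We conclude that $Z_s\succeq_{(1)}^{\mathcal Q}Y_M$.

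For $N>0$ define

$$Z_s^N=(Z_s\vee(-N))\mathbb 1_{\{Y\le M\}}+Y\mathbb 1_{\{Y>M\}}.$$

We have $P(Z_s^N>\eta)\ge P(Y>\eta)$ for all $P\in\mathcal Q$. For $\eta<M$ this follows from $Z_s^N\ge Z_s$, and for $\eta\ge M$ from $\{Y>\eta\}\subset\{Z_s^N>\eta\}$. Also, $|Z^N_s|\le M+N+|Y|$. Hence $Z_s^N\in\mathcal X_1(Y)$.

By Fubini's theorem, no element of $\mathcal L_q$ strictly separates $\int_0^1Z_s^N\,\mathrm ds$ from $\mathcal X_1(Y)$. The integral therefore belongs to $\overline{\operatorname{conv}}\,\mathcal X_1(Y)$. As $N\to\infty$, it decreases to $X_M\mathbb 1_{\{Y\le M\}}+Y\mathbb 1_{\{Y>M\}}$, which tends to $X$ as $M\to\infty$. Both limits hold in $\mathcal L_p$ by dominated convergence. □

The implication (i)⇒(ii) is trivial, and (i)⇒(iii) follows from the next lemma.

**Lemma 2** *If $X\in\overline{\operatorname{conv}}\,\mathcal X_1(Y)$, then $(X,Y)$ has a common kernel.*

*Proof* Let convex combinations $X_n=\sum_j\lambda_{nj}Z_{nj}$ of elements of $\mathcal X_1(Y)$ converge to $X$, and put $\kappa_n=\sum_j\lambda_{nj}\delta_{Z_{nj}}$. As $\mathcal Q$ is closed under countable convex combinations, it contains a measure $P^\circ$ with the largest support. The distributions $P^\circ\kappa_n$ dominate that of $Y$ in the first order, so their negative parts are uniformly integrable. Their means are bounded, so they are tight.

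By Prokhorov's theorem for Young measures [2], there is a kernel $\kappa$ such that, along a subsequence,

$$\mathbb E_{P^\circ}\Big[f\int\psi\,\mathrm d\kappa_n\Big]\to\mathbb E_{P^\circ}\Big[f\int\psi\,\mathrm d\kappa\Big]$$

for all $P^\circ$-integrable $f$ and all bounded continuous $\psi$. With $f=\mathrm dP/\mathrm dP^\circ$ we see that $P\kappa_n\to P\kappa$ weakly, which preserves first order dominance. With $f=\mathbb 1_A$, uniform integrability of the negative parts gives $\mathbb E_{P^\circ}[\mathbb 1_A\int z\,\mathrm d\kappa]\le\mathbb E_{P^\circ}[\mathbb 1_AX]$. Thus the mean of $\kappa$ is at most $X$ outside a $P^\circ$-null set. On that set we put $\kappa=\delta_X$. □

## 4 Convexification: necessity

By Lemma 2, each of (ii) and (iii) implies the following condition.

**(H)** Every pair $X\succeq^{\mathcal Q}_{(2)}Y$ in which $Y$ has at most three values has a common kernel.

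We show that (H) implies (iv). The first step is to test (H) on small perturbations of a benchmark.

**Lemma 3** *Assume* (H). *Let $W\in\mathcal W$, $W+W'\in\mathcal W$, and $WW'=0$. Let $k_1,k_2\in\mathcal K$ satisfy $k_1\ge k_2$ on $\{W<0\}\cup\{W'>0\}$. Then, for $\theta\in(0,1)$ and $\bar k=\theta k_1+(1-\theta)k_2$,*

$$\mathbb E\big[(k_1\vee\bar k)W_+-k_1W_-+k_2W'_+-(k_2\wedge\bar k)W'_-\big]\ge0. \tag{5}$$

*Proof* Let $C_1=\{W>0\}$ and $C_2=\{W<0\}\cup\{W'>0\}$, and let $C_3$ be the rest of $\Omega$. For small $\varepsilon>0$ define

$$Y=-\theta\mathbb 1_{C_1}+(1-\theta)\mathbb 1_{C_3},\qquad X=Y+\varepsilon(W+W'). \tag{6}$$

At $\eta=-\theta,\,0,\,1-\theta$, the difference $(\eta-Y)_+-(\eta-X)_+$ equals $0$, $\varepsilon W$, and $\varepsilon(W+W')$, respectively. All three belong to $\mathcal W$. The function $\eta\mapsto\mathbb E_P[(\eta-Y)_+]$ is affine between these points, vanishes to their left, and has slope $1$ to their right. The corresponding function of $X$ is convex, with slopes in $[0,1]$. Hence $X\succeq^{\mathcal Q}_{(2)}Y$. Let $\kappa$ be a common kernel.

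Put $U(\omega,z)=k_1(\omega)(z\wedge0)+k_2(\omega)(z_+\wedge(1-\theta))$. First order dominance under the measures proportional to $k_1$ and $k_2$ gives

$$\mathbb E\Big[\int U(\cdot,z)\,\kappa(\cdot,\mathrm dz)\Big]\ge\mathbb E[U(\cdot,Y)].$$

It also shows that $\kappa$ is concentrated on $[-\theta,\infty)$ a.s. on $\{k_1+k_2>0\}$.

Define $\xi\ge0$ as $k_1\vee\bar k$ on $C_1$, as $k_1$ on $\{W<0\}$, as $k_2$ on $\{W'>0\}$, and as $k_2\wedge\bar k$ on $C_3$. The slopes of $U$ on $[-\theta,0]$ and $[0,1-\theta]$ are $k_1$ and $k_2$. Its chord over $[-\theta,1-\theta]$ has slope $\bar k$, and it is constant beyond $1-\theta$. Since $k_1\ge k_2$ on $C_2$, it follows that

$$U(\cdot,z)-U(\cdot,Y)\le\xi\,(z-Y)\quad\forall\,z\ge-\theta.$$

Both sides vanish where $k_1+k_2=0$. Integration yields $\mathbb E[\xi(X-Y)]\ge0$, which is (5). □

**Definition 3** The set $\mathcal Q$ has the *cancellation property* if the conditions

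$$W\in\mathcal W,\quad W+W'\in\mathcal W,\quad WW'=0,\quad k_1\in\mathcal Q,\quad\mathbb E[k_1W]=0$$

imply that $W\mathbb 1_{\{k_1=0\}}+W'\in\mathcal W$.

**Lemma 4** *Under* (H), *the cone $\mathcal K$ is closed under $\vee$ and $\wedge$, and $\mathcal Q$ has the cancellation property.*

*Proof* Let $k_1,k_2\in\mathcal K$, $D=\{k_1\ge k_2\}$, and $V\in\mathcal W$. Apply (5) to $W=V_+-V_-\mathbb 1_D$ and $W'=-V_-\mathbb 1_{D^c}$, and let $\theta\to0$. This gives $\mathbb E[(k_1\vee k_2)V]\ge0$. Apply it to $W=V_+\mathbb 1_{D^c}$ and $W'=V_+\mathbb 1_D-V_-$, and let $\theta\to1$. This gives $\mathbb E[(k_1\wedge k_2)V]\ge0$. The first assertion follows from (3).

Now let $W,W',k_1$ be as in Definition 3, and let $k\in\mathcal Q$. For the ordered pair $(nk_1)\vee k\ge k$, inequality (5) reads

$$0\le\mathbb E[((nk_1)\vee k)W]+\mathbb E[kW']=\mathbb E[(k-nk_1)_+W]+\mathbb E[kW'].$$

Letting $n\to\infty$ proves the second assertion. □

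We call $T$ the *least support* of $\mathcal Q$ if it is the support of some element of $\mathcal Q$ and is contained in the support of every element.

**Lemma 5** *Under* (H), *$\mathcal Q$ is the convex hull of finitely many convex, weakly\* compact sets $\mathcal Q_i$ carried by disjoint events. Each $\mathcal Q_i$ has the cancellation property and a least support.*

*Proof* Consider the supports of elements of $\mathcal Q$. By Hölder's inequality, each has probability at least $B^{-p}$. Along a chain of supports $S$, the nested compact sets $\{k\in\mathcal Q:k=0\text{ on }S^c\}$ have a common element. By Zorn's lemma, every support contains a minimal one.

As $\mathcal K$ is closed under $\wedge$, an element of $\mathcal K$ is either positive on the whole of a minimal support or zero on it. Hence the minimal supports are disjoint and finite in number. Denote them by $T_1,\dots,T_m$.

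Let $\mathcal K_i$ consist of those $k\in\mathcal K$ that vanish on all $T_j$ with $j\ne i$, and let $\mathcal Q_i=\mathcal Q\cap\mathcal K_i$. Taking a countable convex combination, we find $k^{(i)}\in\mathcal Q_i$ with the largest support, $\Omega_i\supset T_i$. For $i\ne j$, the element $k^{(i)}\wedge k^{(j)}$ vanishes on all minimal supports and is therefore zero. Thus the events $\Omega_i$ are disjoint. Furthermore,

$$k\mathbb 1_{\Omega_i}=\lim_{n\to\infty}k\wedge(nk^{(i)})\in\mathcal K_i\quad\forall\,k\in\mathcal K.$$

Consequently, a bounded $W$ has nonnegative expectation under all elements of $\mathcal Q_i$ exactly when $W\mathbb 1_{\Omega_i}\in\mathcal W$. It follows that $\mathcal Q_i$ inherits the cancellation property. Its least support is $T_i$.

It remains to show that all $k\in\mathcal Q$ vanish on $\Omega_0=\Omega\setminus\bigcup_{i\ge1}\Omega_i$. Suppose not. Split each $T_i$ into nonnull events $T_i'$ and $T_i''$, and put $G=\sum_i\mathbb 1_{T_i'}$. By compactness, $\ell(G)>0$. Hence there is $\lambda>0$ such that $W=G-\lambda\mathbb 1_{\Omega_0}$ satisfies $\ell(W)=0$. Choose $k_1\in\mathcal Q$ with $\mathbb E[k_1W]=0$, and number the minimal supports so that $k_1>0$ on $T_1$. Let

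$$W_n'=n\sum_{j\ne1}\mathbb 1_{T_j''}-\frac1n\mathbb 1_{T_1''}.$$

A density with support $T_1$ gives $W\mathbb 1_{\{k_1=0\}}+W_n'$ a negative expectation. By cancellation, $W+W_n'\notin\mathcal W$, so $\mathbb E[k^n(W+W_n')]<0$ for some $k^n\in\mathcal Q$. This implies

$$\mathbb E[k^nW]<\frac1n,\qquad\sum_{j\ne1}\mathbb E[k^n\mathbb 1_{T_j''}]\le\frac{\lambda+1}{n}.$$

A weak* cluster point $k$ of $\{k^n\}$ therefore lies in $\mathcal Q_1$ and satisfies $\mathbb E[kW]\le0$. But $k$ vanishes on $\Omega_0$, so $\mathbb E[kW]=\mathbb E[kG]>0$, a contradiction. □

The next property resembles the weak decomposability of preferences studied in [10].

**Lemma 6** *Suppose $\mathcal Q$ has the cancellation property and a least support $T$. Then for every $V\in\mathcal W$ and every event $D$, at least one of $V\mathbb 1_D$ and $V\mathbb 1_{D^c}$ belongs to $\mathcal W$.*

*Proof* By compactness, $\ell(\mathbb 1_{T'})>0$ for every nonnull $T'\subset T$.

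*Step 1: the assertion holds if $V\le0$ on $D\setminus T$.* Suppose $\ell(V\mathbb 1_D)<0$ and $\ell(V\mathbb 1_{D^c})<0$. Adding a small part of $T$ to $D$ preserves these inequalities, so we may assume that $D\cap T$ is nonnull. Choose $s>0$ such that $W=V\mathbb 1_D+s\mathbb 1_{D\cap T}$ satisfies $\ell(W)=0$, and choose $k_1\in\mathcal Q$ with $\mathbb E[k_1W]=0$.

With $W'=V\mathbb 1_{D^c}$ we have $W+W'\ge V$, so cancellation applies. As $k_1>0$ on $T$, we have $W\mathbb 1_{\{k_1=0\}}\le0$. Hence $W'\in\mathcal W$, a contradiction.

*Step 2: if $V\in\mathcal W$ and $G=V_+\mathbb 1_{T^c}$, then $V-G\in\mathcal W$.* For $\delta>0$ we have $\ell(V+\delta\mathbb 1_T)>0$. Thus

$$V^*=(V+\delta\mathbb 1_T)\mathbb 1_{\Omega\setminus T'}-\mathbb 1_{T'}\in\mathcal W$$

for all $T'\subset T$ of sufficiently small positive probability. Apply Step 1 to $V^*$ and the event $D'$ with complement $T'\cup\{G>0\}$. The restriction of $V^*$ to this complement is $G-\mathbb 1_{T'}$, which has negative expectation under a density with support $T$. Therefore

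$$V^*\mathbb 1_{D'}=(V-G+\delta\mathbb 1_T)\mathbb 1_{\Omega\setminus T'}\in\mathcal W.$$

Let $P_0(T')\to0$, and then $\delta\to0$.

The lemma follows by applying Step 1 to $V-G$, because $V-G\le V$. □

**Lemma 7** *Under the assumptions of Lemma 6, $\mathcal Q$ is a density ratio class.*

*Proof* Fix decreasing sequences of nonnull events $E_n,F_n\subset T$, with $E_1\cap F_1=\emptyset$ and probabilities tending to zero. Call an event $A$ *admissible* if $E_n\subset A\subset F_n^c$ for some $n$.

*Step 1: extremal densities.* For admissible $A$, choose $\lambda>0$ such that $W=\mathbb 1_A-\lambda\mathbb 1_{A^c}$ satisfies $\ell(W)=0$. Choose $k^A\in\mathcal Q$ with $\mathbb E[k^AW]=0$. If $\mathbb E[k^AW\mathbb 1_D]>0$, then $W\mathbb 1_{D^c}\notin\mathcal W$, and Lemma 6 gives $W\mathbb 1_D\in\mathcal W$. Thus, for each $k\in\mathcal K$, the set

$$\big\{\big(\mathbb E[k^AW\mathbb 1_D],\ \mathbb E[kW\mathbb 1_D]\big):D\in\mathcal F\big\}$$

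misses the open quadrant $\{(x,y):x>0,\ y<0\}$. This set is convex by Proposition 1. Separation yields $\alpha,\beta\ge0$, not both zero, such that $\beta y\ge\alpha x$ on it. Equivalently, $(\beta k-\alpha k^A)W\ge0$ a.s. Since $k^AW>0$ on $A\cap T$, we have $\beta>0$. Hence for every $k\in\mathcal K$ there is $c\ge0$ such that

$$k\ge ck^A\ \text{ on }A,\qquad k\le ck^A\ \text{ on }A^c. \tag{7}$$

*Step 2: construction of $h$ and $g$.* Let $A$ and $A'$ be admissible. Let $c$ be a constant in (7) for $k=k^{A'}$, and let $c'$ be such a constant with the roles of $A$ and $A'$ exchanged. For large $n$, comparison on $E_n$ gives $cc'\le1$, and comparison on $F_n$ gives $cc'\ge1$. Thus $c'=1/c$, and

$$k^{A'}=ck^A\ \text{ on }(A\cap A')\cup(A\cup A')^c,\qquad k^{A'}\le ck^A\ \text{ on }A'\setminus A. \tag{8}$$

Rescale each $k^A$ within $\mathcal K$ so that it agrees with $k^{E_1}$ on $E_n$ for large $n$. Then $c=1$ in (8) for all pairs. We can now define, consistently and almost everywhere, $h=k^{F_n^c}$ on $F_n^c$ and $g=k^{E_n}$ on $E_n^c$. We have $h>0$ on $T$. By (8), $0\le h\le g$, and

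$$k^A=h\mathbb 1_A+g\mathbb 1_{A^c}\quad\text{for all admissible }A.$$

The number $\mathbb E[k^{E_n}\mathbb 1_{F_1}]=\mathbb E[g\mathbb 1_{F_1}]$ is finite and does not depend on $n$. Hence

$$\|k^{E_n}\|_q\le B\,\mathbb E[k^{E_n}]\le B\,\mathbb E[g\mathbb 1_{F_1}]/\ell(\mathbb 1_{F_1}),$$

and $g\in\mathcal L_q$.

*Step 3: identification of $\mathcal W$.* For bounded $W$ put

$$\gamma(W)=\mathbb E[hW_+-gW_-]=\min_{h\le k\le g}\mathbb E[kW].$$

The events $A_n=(\{W>0\}\cup E_n)\setminus F_n$ are admissible. Let $R_n=(E_n\cup F_n)^c$. Both $\mathbb E[k^{A_n}W]$ and $\mathbb E[k^{A_n}W\mathbb 1_{R_n}]$ converge to $\gamma(W)$. The first limit shows that $\gamma\ge0$ on $\mathcal W$.

Conversely, let $\gamma(W)>0$ and $k\in\mathcal Q$. By (7),

$$\mathbb E[kW\mathbb 1_{R_n}]\ge c_n\mathbb E[k^{A_n}W\mathbb 1_{R_n}]\ge0$$

for large $n$, so $W\in\mathcal W$. If $\gamma(W)=0$, apply this to $W+\delta$ and let $\delta\downarrow0$. Thus $\mathcal Q$ and $\mathcal Q(h,g)$ define the same cone $\mathcal W$, and they coincide by (3). □

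Lemmas 5 and 7 show that (H) implies (iv). The proof of Theorem 1 is complete.

## 5 Consistency of measures of risk

A functional $\varphi:\mathcal L_p\to\mathbb R$ is *consistent* with a relation $\succeq$ if $X\succeq Y$ implies $\varphi(X)\le\varphi(Y)$. It is *$\mathcal Q$-based* [21] if $\varphi(X)=\varphi(Y)$ whenever $X$ and $Y$ have the same distribution under each $P\in\mathcal Q$. Coherence is understood as in [1]. All functionals in this section are real-valued. A real-valued convex nonincreasing functional on $\mathcal L_p$ is continuous [16, Prop. 3.1].

Suppose the linear span $\mathcal V$ of $\mathcal Q$ is finite dimensional, and define the compact convex set

$$\widehat{\mathcal Q}=\{k\in\mathcal V:k\ge0,\ \mathbb E[k]=1\}.$$

It consists of all probability measures in the affine hull of $\mathcal Q$.

**Theorem 2** *Let $\mathcal Q$ be finite dimensional. For $X,Y\in\mathcal L_p$ the following statements are equivalent:*

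(i) *$X\succeq_{(2)}^{\widehat{\mathcal Q}}Y$;*

(ii) *$\varphi(X)\le\varphi(Y)$ for every continuous, quasiconvex, nonincreasing, $\mathcal Q$-based $\varphi:\mathcal L_p\to\mathbb R$;*

(iii) *$\varphi(X)\le\varphi(Y)$ for every coherent $\mathcal Q$-based measure of risk $\varphi:\mathcal L_p\to\mathbb R$.*

*Proof* Clearly (ii) implies (iii). For $P\in\widehat{\mathcal Q}$ and $0<\alpha<1$, the coherent measure of risk

$$\operatorname{AVaR}^P_\alpha(X)=\min_{c\in\mathbb R}\{-c+\alpha^{-1}\mathbb E_P[(c-X)_+]\}$$

is $\mathcal Q$-based, because $P$ is a linear combination of elements of $\mathcal Q$. The inequalities $\operatorname{AVaR}^P_\alpha(X)\le\operatorname{AVaR}^P_\alpha(Y)$ for all $\alpha$ are equivalent to second order dominance under $P$ [13]. Thus (iii) implies (i).

Now assume (i), and let $\varphi$ be as in (ii).

*Step 1: reduction to a finite grid.* Fix $N>0$ and $\varepsilon\in(0,1)$. By Proposition 1, there is an event $A$ with $P(A)=\varepsilon$ for all $P\in\widehat{\mathcal Q}\cup\{P_0\}$. Put

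$$X^*=X\vee(Y\wedge(-N)),\qquad Y^*=Y\mathbb 1_{A^c}+\big((Y\wedge(-N))-1\big)\mathbb 1_A.$$

Then $X^*\wedge(-N)\ge Y^*\wedge(-N)$, and

$$\mathbb E_P[(\eta-Y^*)_+]\ge\mathbb E_P[(\eta-X^*)_+]+\varepsilon\quad\forall\,\eta\ge-N,\ \forall\,P\in\widehat{\mathcal Q}.$$

Choose $L>N$ so large that $\mathbb E_P[(-L-Y^*)_+]\le\varepsilon$ for all $P\in\widehat{\mathcal Q}$. Truncating both variables from below at $-L$ preserves dominance. For $\eta\le-N$ this follows from the pointwise inequality, and for $\eta\ge-N$ from the margin $\varepsilon$.

Dominance also persists when we truncate both variables from above at $L$, and then round the first up and the second down to a uniform grid. Choosing $N$, $\varepsilon$, $L$, and the mesh in this order, we make the resulting pair arbitrarily close to $(X,Y)$ in $\mathcal L_p$. By continuity of $\varphi$ and an affine change of scale, we may assume that $X$ and $Y$ take values in $\{0,\dots,M\}$, where $M\ge1$.

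*Step 2: elementary improvements.* A *randomization* is a vector $\mu=(\mu_0,\dots,\mu_M)$ of nonnegative measurable functions with sum $1$. A variable $Z$ with values in $\{0,\dots,M\}$ *realizes* $\mu$ if $\mathbb E[k\mathbb 1_{\{Z=t\}}]=\mathbb E[k\mu_t]$ for all $k\in\mathcal V$ and all $t$. Such a variable exists by Proposition 1. As $\varphi$ is $\mathcal Q$-based, the value $\Phi(\mu)=\varphi(Z)$ is well defined and depends only on the vectors $\mathbb E[k\mu]$, $k\in\mathcal V$.

Let $e_0,\dots,e_M$ be the unit vectors. Put $d_t=2e_t-e_{t-1}-e_{t+1}$ for $0<t<M$, and $d_M=e_M-e_{M-1}$. We claim that

$$\Phi(\mu+Rd_t)\le\Phi(\mu) \tag{9}$$

whenever $R\ge0$ is measurable and both arguments are randomizations.

For $t<M$, Proposition 1 provides a realization $Z$ of $\mu$ together with events $A^\pm\subset\{Z=t\pm1\}$ such that $\mathbb E[k\mathbb 1_{A^\pm}]=\mathbb E[kR]$ for all $k\in\mathcal V$. Exchanging the values of $Z$ on $A^+$ and $A^-$ gives another realization $Z'$ of $\mu$. The average $(Z+Z')/2$ realizes $\mu+Rd_t$, so quasiconvexity gives (9). For $t=M$, construct only $A^-$, raise $Z$ on it to $M$, and use monotonicity.

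*Step 3: a chain of improvements.* Let $b$ be the uniform probability vector on $\{0,\dots,M\}$. For $\theta\in(0,1)$ consider the randomizations

$$\nu=(1-\theta)e_Y+\tfrac\theta2(b+e_0),\qquad\mu=(1-\theta)e_X+\theta b.$$

Define linear functionals on $\mathcal V$ by

$$S_t(k)=\sum_{j=0}^M(t-j)_+\,\mathbb E[k(\nu_j-\mu_j)].$$

We have $S_{-1}=S_0=0$ and $S_{M+1}=S_M$. Taking second differences gives

$$\mathbb E[k(\mu-\nu)]=\sum_{t=1}^MS_t(k)\,d_t. \tag{10}$$

By (i) and the additional mass of $\nu$ at zero, $S_t(k)>0$ for $1\le t\le M$ and all nonzero $k\ge0$ in $\mathcal V$.

The functionals $k\mapsto\mathbb E[kR]$ with bounded $R\ge0$ form a convex cone in the finite dimensional space $\mathcal V^*$. Its dual cone is $\{k\in\mathcal V:k\ge0\}$. Each of $S_1,\dots,S_M$ therefore lies in the interior of the closure of this cone, and hence in the cone itself. We obtain bounded $R_t\ge0$ with $S_t(k)=\mathbb E[kR_t]$.

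Put $\nu^i=\nu+\frac in(\mu-\nu)$ for $i=0,\dots,n$. All coordinates of $\nu^i$ are at least $\theta/(2M+2)$. For large $n$, we can thus add $R_1d_1/n,\dots,R_Md_M/n$ to $\nu^i$ one after another without leaving the set of randomizations. By (10), the result has the same integrals against $\mathcal V$ as $\nu^{i+1}$. Inequality (9) yields $\Phi(\nu^{i+1})\le\Phi(\nu^i)$, and so $\Phi(\mu)\le\Phi(\nu)$.

Finally, apply Proposition 1 to a basis of $\mathcal V$ together with the indicators of the events $\{Y=j\}$. This gives a realization of $\nu$ that differs from $Y$ with $P_0$-probability at most $\theta$. The same holds for $\mu$ and $X$. Letting $\theta\to0$, we conclude that $\varphi(X)\le\varphi(Y)$. □

**Theorem 3** *Let $\mathcal Q$ be finite dimensional. If $\mathcal Q=\widehat{\mathcal Q}$, then every convex $\varphi:\mathcal L_p\to\mathbb R$ consistent with $\succeq_{(1)}^{\mathcal Q}$ is consistent with $\succeq_{(2)}^{\mathcal Q}$. If $\mathcal Q\neq\widehat{\mathcal Q}$, then some real-valued coherent measure of risk is consistent with the first relation but not with the second.*

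*Proof* A functional consistent with $\succeq^{\mathcal Q}_{(1)}$ is nonincreasing and $\mathcal Q$-based. The first assertion thus follows from Theorem 2.

Let $\hat P\in\widehat{\mathcal Q}\setminus\mathcal Q$ have density $\hat k$. Since $\mathcal V=\mathcal K-\mathcal K$, there are $k_1,k_2\in\mathcal K$ and $\gamma>0$ with $k_1-k_2=\gamma\hat k$ and $\mathbb E[k_1+k_2]=2$. Define

$$\begin{aligned}\varphi(X)&=\min_{c\in\mathbb R}\big\{-c+\mathbb E[k_1(c-X)_+]-\mathbb E[k_2(X-c)_+]\big\}\\&=-\mathbb E[k_2X]+\tfrac\gamma2\operatorname{AVaR}^{\hat P}_{1/2}(X).\end{aligned}$$

The first expression shows consistency with $\succeq_{(1)}^{\mathcal Q}$. The second shows coherence, because $\mathbb E[k_2]+\gamma/2=1$.

By (3), some $W\in\mathcal W$ satisfies $\mathbb E[\hat kW]<0$. With $M=2$ and small $\varepsilon>0$, let $Y$ realize $b=(\frac13,\frac13,\frac13)$, and let $X$ realize $b+\varepsilon Wd_1$. Under every $P\in\mathcal Q$, the distribution of $X$ is a mean-preserving contraction of that of $Y$. Hence $X\succeq^{\mathcal Q}_{(2)}Y$. On the other hand, $\varphi(X)-\varphi(Y)=-\gamma\varepsilon\mathbb E[\hat kW]>0$. □

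In Example 1 we have $\mathcal Q=\widehat{\mathcal Q}$. Every real-valued convex functional consistent with $\succeq^{\mathcal Q}_{(1)}$ therefore satisfies $\varphi(X)\le\varphi(Y)$, although $X\notin\overline{\operatorname{conv}}\,\mathcal X_1(Y)$. The convex hull allows one round of first order improvement and averaging, while the proof of Theorem 2 uses many. For a single measure this distinction does not arise.

When likelihood ratios are uniformly bounded, Sect. 4 settles the consistency question in any dimension.

**Corollary 3** *Suppose there is a constant $C$ such that $k\le Ck'$ for all $k,k'\in\mathcal Q$. Then every convex $\varphi:\mathcal L_p\to\mathbb R$ consistent with $\succeq^{\mathcal Q}_{(1)}$ is consistent with $\succeq^{\mathcal Q}_{(2)}$ if and only if $\mathcal Q$ is a density ratio class.*

*Proof* The level set $\{X:\varphi(X)\le\varphi(Y)\}$ is closed and convex, and it contains $\mathcal X_1(Y)$. Sufficiency thus follows from Theorem 1.

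Conversely, for $k_1,k\in\mathcal Q$, the functional $\varphi(X)=C\,\mathbb E[k_1X_-]-\mathbb E[kX_+]$ is convex and consistent with $\succeq^{\mathcal Q}_{(1)}$. The pair (6) satisfies $X\succeq^{\mathcal Q}_{(2)}Y$ regardless of (H). For this pair, $\varphi(X)\le\varphi(Y)$ reads

$$C\,\mathbb E[k_1W]+\mathbb E[kW']\ge0.$$

All elements of $\mathcal Q$ have the same support, so this inequality gives the cancellation property. Lemma 7 completes the proof. □

Theorem 3 and Corollary 3 leave the consistency question open for infinite dimensional sets whose likelihood ratios are not uniformly bounded. Theorem 1 has no such restriction.
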